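# Inner Product Sketching with Query-Time Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Daliri et al. showed that coordinated weighted sampling gives small and accurate inner product sketches. A sample can also be reweighted after the original vector is gone. We ask how far this flexibility extends. For which families $\mathcal T$ of $n\times n$ contractions can $\langle a,Tb\rangle$ be estimated from separate sketches of unit vectors $a$ and $b$, if $T\in\mathcal T$ is named only at query time?

For sketches whose estimates lie in $[-2,2]$ and have bias at most $n^{-2}$, we characterize every family. The optimal number of bits is between $\Omega(\theta)$ and $\tilde O(1+\theta^2)$, where $\theta$ is the least cost of making all of $\mathcal T$ diagonal with two fixed linear maps. Both ends are attained, up to logarithmic factors. Thus any such sketch can be replaced, with a quadratic loss, by coordinated sampling after a linear map.

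For a compact group of orthogonal matrices, the optimal size is $\tilde\Theta(\sqrt d)$, where $d$ is the largest dimension of an irreducible invariant subspace. For groups we also treat sketches with arbitrary bias and range. Error $\epsilon$, for $C/\sqrt d\le\epsilon\le1/8$, requires $\Omega(\min(\sqrt d/\epsilon,\epsilon^{-4}))$ bits. This is tight for every irreducible group when $\epsilon\le d^{-1/6}$.

## 1 Introduction

We consider two vectors $a,b\in\mathbb R^n$ that are compressed separately into sketches $\mathcal S(a)$ and $\mathcal S'(b)$. Later, a user names a matrix $T$ from a known family $\mathcal T$ and asks for
$$\langle a,Tb\rangle .$$
Ordinary inner product sketching is the case $\mathcal T=\{I\}$. Other families arise when data must be filtered or aligned before comparison. A selection predicate is a diagonal matrix, a time lag is a shift, and a mapping between two sets of join keys is a permutation. The question is which of these operations can be postponed until after sketching, and at what cost.

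**Model.** Throughout, $n\ge2$, the vectors have Euclidean norm at most 1, and each $T\in\mathcal T$ has operator norm at most 1. Both norms are written $\|\cdot\|$. An *$s$-bit sketch*, with $s\ge1$, consists of two maps $\mathcal S,\mathcal S'$ into $\{0,1\}^s$ and an estimator $W=W(\mathcal S(a),\mathcal S'(b),T)$. All three may use a shared random seed, which is not charged to the size. They can be arbitrary measurable functions.

The *range* of a sketch is $\sup|W|$, and its *bias* is $\sup_{a,b,T}|\mathbb E W-\langle a,Tb\rangle|$. A sketch is *nearly unbiased* if its bias is at most $n^{-2}$. Define
$$\kappa(\mathcal T)=\text{the least size of a nearly unbiased sketch for }\mathcal T\text{ with range at most }2 .$$
Averaging $O(\epsilon^{-2}\log(1/\delta))$ copies of such a sketch gives error $\epsilon+n^{-2}$ with probability $1-\delta$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

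### 1.1 Prior Work

**Linear Sketching.** A shared random projection with $O(\epsilon^{-2})$ rows estimates $\langle a,b\rangle$ to error $\epsilon$ [1]. This relies on both vectors meeting the same projection, and an intervening $T$ destroys the match. Two independent projections can accommodate any $T$, but they use about $\sqrt n/\epsilon$ rows.

**Coordinated Sampling.** Building on Bessa et al. [8], Daliri et al. [14] analyzed the following form of Threshold Sampling. Given a shared hash $h(i)\in(0,1]$, keep $a_i$ whenever $h(i)\le m\,a_i^2/\|a\|^2$. The estimator is a weighted sum over the indices kept from both vectors. It is unbiased, with variance at most $2\|a\|^2\|b\|^2/m$.

Its terms can be reweighted at query time, so the method supports every diagonal $T$. After a Fourier transform, it supports every cyclic shift instead.

**Limitations.** That argument requires the matrices in $\mathcal T$ to commute. It does not cover weights combined with shifts, or rotations in three dimensions. It also leaves open whether a different kind of sketch could support many more families. We are not aware of an earlier characterization, either for arbitrary families or for groups.

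| Query-time transformations | Optimal size $\kappa$ | Reference |
|---|---|---|
| Any family | between $\Omega(\theta)$ and $\tilde O(1+\theta^2)$ | Corollary 4 |
| Any compact orthogonal group | $\tilde\Theta(\sqrt d)$ | Theorem 7 |
| An interval window and a lag | $\tilde O(1)$ | Section 6 |
| Arbitrary weights and a lag | $\tilde\Theta(\sqrt n)$ | Section 6 |
| Rotation of a band-limited spherical signal | $\tilde\Theta(n^{1/4})$ | Section 6 |
| Signs and one of $k$ key mappings (worst case, $n=3k^6$) | $\tilde\Theta(k)$ | Proposition 13 |

*Table 1: Bits needed by nearly unbiased sketches with range at most 2.*

### 1.2 Our Contributions

**Arbitrary Families.** A *diagonal factorization* of $\mathcal T$ is a pair $A,B\in\mathbb R^{N\times n}$ such that every $T\in\mathcal T$ can be written as
$$T=A^\top D_TB,\qquad D_T\text{ diagonal with entries in }[-1,1].\tag{1}$$
Its *cost* is $\|A\|\|B\|$. Let $\theta(\mathcal T)$ be the infimum of the cost over all $N$ and all factorizations.

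Given (1), one can run Threshold Sampling on $Aa$ and $Bb$. Our main result is a converse: *every nearly unbiased $s$-bit sketch with range $\sigma$ yields a factorization of cost $O(\sigma s+1)$.* Hence $\kappa$ is polylogarithmic if and only if $\theta$ is, and in that case sampling achieves polylogarithmic size. The condition on the range can be relaxed to exponential tails.

**Groups.** Suppose $\mathcal T$ is a compact group of orthogonal matrices, and let $d$ be the largest dimension of an irreducible invariant subspace. We prove that $\kappa=\tilde\Theta(\sqrt d)$. The order of the group plays no role. Here the lower bound needs only small bias and bounded variance.

**Arbitrary Bias.** For groups we also remove the assumptions on bias and range. For $C/\sqrt d\le\epsilon\le1/8$, any sketch that has error $\epsilon$ with probability $2/3$ needs $\Omega(\min(\sqrt d/\epsilon,\epsilon^{-4}))$ bits. So the usual size $\tilde O(\epsilon^{-2})$ is achievable at all accuracies $\epsilon\ge 1/n$ exactly when $d$ is polylogarithmic.

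This lower bound also holds for the magnitude $|\langle a,Tb\rangle|$, and for that problem one group attains both of its terms. We do not determine the complexity of the signed problem when $\epsilon$ is constant and the bias is unrestricted.

**Our Approach.** We give the sketch independent Gaussian inputs and replace each message by the conditional mean of the input that produced it. Small bias forces these means to represent every $T$, with the values of the estimator as coefficients. An $s$-bit message has a conditional mean of squared length $O(s)$ on average. A separation argument then combines the representations for different input covariances into one factorization.

For biased sketches, we increase the correlation between the two inputs continuously. We bound how fast the messages can react in terms of the overlap of two Fisher information matrices.

**Roadmap.**

- Section 2 gives a sampling method with bounded estimates.
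- Section 3 proves the converse and the characterization.
- Sections 4 and 5 treat groups, first with small bias and then with arbitrary bias.
- Section 6 works out the examples in Table 1.

## 2 Threshold Sampling with a Tail Counter

We first record what the estimator of [14] gives for a factorization.

**Proposition 1.** *Suppose $\mathcal T$ has a diagonal factorization of cost $\lambda$. Threshold Sampling applied to $Aa$ and $Bb$, with at most $m$ samples from each in expectation, gives an unbiased estimate of $\langle a,Tb\rangle$ with variance at most $2\lambda^2\|a\|^2\|b\|^2/m$.*

*Proof.* We follow [14]. Put $x=Aa$ and $y=Bb$. Index $i$ is kept on both sides with probability $p_i=\min(1,mx_i^2/\|x\|^2,my_i^2/\|y\|^2)$. Sum $(D_T)_{ii}x_iy_i/p_i$ over these indices. The sum is unbiased, and its variance is at most
$$\sum_{0<p_i<1}\frac{x_i^2y_i^2}{p_i}\le\frac1m\sum_i\big(y_i^2\|x\|^2+x_i^2\|y\|^2\big).\qquad\square$$

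A term of this estimator is very large when $x_i$ and $y_i$ differ greatly in magnitude. To match our converse we need bounded estimates. For groups, we also need to sample blocks.

A *$d$-block factorization* is defined as in (1), except that $D_T$ is block diagonal with $N$ blocks $T_i\in\mathbb R^{d\times d}$, each satisfying $\|T_i\|\le1$. Smaller blocks are padded with zeros. Let $a_i,b_i\in\mathbb R^d$ denote the blocks of $Aa/\|A\|$ and $Bb/\|B\|$. If the cost is $\lambda$, then
$$\langle a,Tb\rangle=\lambda\sum_i\langle a_i,T_ib_i\rangle,\qquad \sum_i\|a_i\|^2\le1,\qquad\sum_i\|b_i\|^2\le1 .$$

**Sketching.** The seed supplies independent uniform values $h(i)\in(0,1]$ and signs $\xi(i)$. It also supplies two independent $m\times d$ matrices $\Pi,\Pi'$ with independent uniform entries $\pm1/\sqrt m$, where $m=\lceil\sqrt d\rceil$.

Each block is divided by $\sqrt{h(i)}$, as in precision sampling [4]. The blocks that are not sampled are added into a single counter. Below, $e$ is the base of the natural logarithm.

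> **Algorithm 1: Sampling with a Tail Counter**
>
> 1. Set $x_i=a_i/\sqrt{h(i)}$ and $K_a=\{i:\|x_i\|\ge1\}$.
> 2. For each $i\in K_a$, store $i$. If $\|x_i\|^2\le e$, also store $\Pi x_i$. Otherwise mark $i$ as an overflow.
> 3. Set $z_a=\sum_{i\notin K_a}\xi(i)x_i$ and store $\Pi z_a$.

The vector $b$ is treated in the same way with $\Pi'$, giving $y_i$, $K_b$ and $z_b$.

**Estimation.** We use indices sampled on either side. A missing partner is estimated from the tail counter.

> **Algorithm 2: Estimator**
>
> 1. Let $J$ be the set of indices in $K_a\cup K_b$ that overflow on neither side.
> 2. For $i\in J$, let $p_i=x_i$ if $i\in K_a$, and $p_i=\xi(i)z_a$ otherwise. Define $q_i$ in the same way from $b$.
> 3. Return $W_0=\sum_{i\in J}\langle\Pi^\top\Pi p_i,\;T_i\,\Pi'^\top\Pi' q_i\rangle$.

The last line requires only the stored projections.

**Theoretical Guarantees.**

**Theorem 2.** *Suppose $\mathcal T$ has a $d$-block factorization with $N$ blocks and cost at most $\lambda$, where $\lambda\ge1$ and $N,d,\lambda\le n^{O(1)}$.*

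1. *There is a nearly unbiased sketch with $O(\sqrt d\log^2n)$ bits and range $O(\lambda\log^4n)$.*
2. *For $1/n\le\epsilon\le1$, there is a nearly unbiased sketch with $\tilde O(\lambda^2\sqrt d/\epsilon^2)$ bits and range at most 2. For each $a,b,T$, its error is at most $\epsilon$ with probability at least $1-n^{-2}$.*

*Proof.* We first compute $\mathbb EW_0$. Averaging over $\Pi$ and $\Pi'$ turns term $i$ into $\langle p_i,T_iq_i\rangle$. For $i\in J$, at most one of $p_i,q_i$ comes from a tail counter. Averaging over the signs therefore gives $\langle a_i,T_ib_i\rangle/h(i)$.

Let $\mu_i=\max(\|a_i\|^2,\|b_i\|^2)\le1$. We have $i\in J$ exactly when $\mu_i/e\le h(i)\le\mu_i$. If $\mu_i>0$, the integral of $1/h$ over this interval is 1. Hence $\lambda W_0$ is unbiased, when $\lambda$ is the exact cost.

Next we bound $W_0$. Let $L$ be a large constant multiple of $\log n$. Each of the following holds with probability $1-e^{-\Omega(L)}$, and likewise for $b$.

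- We have $|K_a|\le L$, since $|K_a|$ is a sum of independent indicators with total mean at most 1.
- We have $\sum_{i\notin K_a}\|x_i\|^2\le L$. The contributions are independent and lie in $[0,1]$, and their total mean is $\sum_i\|a_i\|^2\ln(1/\|a_i\|^2)\le1+\ln N$.
- Given the previous event, $\|z_a\|\le2L$, by Hoeffding's inequality in Hilbert space [25].

For fixed vectors $p$ and $w$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\langle\Pi^\top\Pi p-p,\,w\rangle|\le O(L/\sqrt m)\,\|p\|\|w\|.\tag{2}$$
Condition on $h$ and $\xi$, fix $i\in J$, and write $\tilde p=\Pi^\top\Pi p_i$ and $\tilde q=\Pi'^\top\Pi'q_i$. Applying (2) to each coordinate gives $\|\tilde q\|\le(1+O(L\sqrt{d/m}))\|q_i\|$. Now expand
$$\langle\tilde p,T_i\tilde q\rangle=\langle p_i,T_iq_i\rangle+\langle T_i^\top p_i,\tilde q-q_i\rangle+\langle\tilde p-p_i,T_i\tilde q\rangle .$$
Apply (2) to the last two terms, using the independence of $\Pi$ and $\Pi'$. Since $m\ge\sqrt d$, the total is $O(L^2)\|p_i\|\|q_i\|=O(L^3)$. There are at most $2L$ terms, so $|W_0|=O(L^4)$ with probability $1-e^{-\Omega(L)}$.

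To enforce the bounds, let a side send a failure symbol if it has more than $L$ samples or its tail counter has norm above $2L$. The estimate is then 0. Otherwise, round the stored numbers to $O(\log n)$ bits and clip $W_0$ at $\pm O(L^4)$.

The unmodified $W_0$ is always at most $n^{O(1)}$ in magnitude, because $\|p_i\|,\|q_i\|\le N+2$ and $\|\Pi\|^2,\|\Pi'\|^2\le d$. So these changes introduce bias at most $n^{-c}$, for any constant $c$ we choose. This proves part 1.

For part 2, average $O(\lambda^2\epsilon^{-2}\log^9n)$ independent copies. By Hoeffding's inequality, the error exceeds $\epsilon$ with probability at most $n^{-c}$. Clipping to $[-2,2]$ changes the answer only on that event, so the result is nearly unbiased when $c$ is large enough. $\square$

## 3 From Sketches to Samples

We now show that a sketch with small bias and bounded range always gives rise to a factorization.

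**Theorem 3.** *If $\mathcal T$ has a nearly unbiased $s$-bit sketch with range at most $\sigma$, then it has a diagonal factorization with $N\le n^{O(1)}$ and cost at most $500\sigma s+42$.*

By Proposition 1, the sketch can then be replaced by the estimator of [14], preceded by fixed linear maps. The replacement is exactly unbiased and has variance $O((\sigma s+1)^2/m)$.

Exponential tails are also enough. If $W$ is unbiased and $\Pr[|W|>\sigma t]\le2e^{-t}$ for all $t$, with $\sigma\ge1$, then clipping at $\sigma\ln(2\sigma n^2)$ leaves it nearly unbiased.

**Corollary 4.** *For every family $\mathcal T$ of $n\times n$ contractions,*
$$\Omega(\theta(\mathcal T))\le\kappa(\mathcal T)\le\tilde O(1+\theta(\mathcal T)^2).$$
*Moreover, the infimum of $(1+\sigma)s$ over nearly unbiased sketches with $s$ bits and range $\sigma$ is $\tilde\Theta(1+\theta(\mathcal T))$.*

The proof uses two lemmas. The first is the standard Gaussian level-one inequality; see [7, 24] for related forms.

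**Lemma 5.** *Let $X$ be a standard Gaussian vector, and let $M$ be a function of $X$ with at most $2^s$ values. Put $x=\mathbb E[X\mid M]$ and $\Gamma=\mathbb E[xx^\top]$. Then $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le2s$.*

*Proof.* The first claim is Jensen's inequality. Suppose an event has probability $p$ and the conditional mean of $X$ on it is $x$. Then
$$e^{\|x\|^2}\le\mathbb E[e^{\langle x,X\rangle}\mid\text{event}]\le e^{\|x\|^2/2}/p,$$
so $\|x\|^2\le2\ln(1/p)$. Averaging over the values of $M$ bounds the trace by $2s\ln2$. $\square$

The second lemma turns a random factorization into a finite one. A *$\delta$-representation* of $\mathcal T$ consists of random vectors $u,v\in\mathbb R^n$ with finite second moments and random variables $w_T\in[-1,1]$, all on one probability space. We require that for each $T\in\mathcal T$, every entry of $T-\mathbb E[w_Tuv^\top]$ has magnitude at most $\delta$.

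**Lemma 6.** *Suppose $\mathcal T$ has a $\delta$-representation with $\mathbb E[uu^\top]\preceq KI$ and $\mathbb E[vv^\top]\preceq KI$. Then it has a diagonal factorization with $N\le n^{O(1)}$ and cost at most $3K+n\delta+1$.*

We prove Lemma 6 in Appendix A.

*Proof of Theorem 3.* We may assume $\sigma>0$. Set $K=82\sigma s$ and $\delta=41/n$.

*Step 1: one pair of covariances.* Let $\Sigma,\Sigma'\succeq0$ have trace 1. We construct a $\delta$-representation with
$$\mathbb E[u^\top\Sigma u]\le K,\qquad\mathbb E[v^\top\Sigma'v]\le K.\tag{3}$$

Let $\tilde\Sigma=(\Sigma+I/n)/2$. For a standard Gaussian $X\in\mathbb R^n$, put $r=\|\tilde\Sigma^{1/2}X\|$ and define
$$a(X)=\tfrac13\tilde\Sigma^{1/2}X\cdot\mathbf 1[r\le3],\qquad\Lambda=\mathbb E[a(X)X^\top].$$
The input $a(X)$ lies in the unit ball. In an eigenbasis of $\tilde\Sigma$, symmetry under sign changes gives $\Lambda=\frac13\tilde\Sigma^{1/2}\operatorname{diag}(c_i)$, where
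$$c_i=\mathbb E\big[X_i^2\mathbf 1[r\le3]\big]\ge1-\mathbb E[X_i^2r^2]/9\ge2/3 .$$
So $\Lambda$ is symmetric, commutes with $\tilde\Sigma$, and satisfies $\Lambda^2\succeq\frac4{81}\tilde\Sigma$. Since $\tilde\Sigma\succeq\Sigma/2$ and $\tilde\Sigma\succeq I/(2n)$, we get
$$\Lambda^{-1}\Sigma\Lambda^{-1}\preceq41I,\qquad\|\Lambda^{-1}\|^2\le41n.\tag{4}$$
Define $b(Y)$ and $\Lambda'$ from $\Sigma'$ in the same way, using an independent Gaussian $Y$.

Run the sketch on $a(X)$ and $b(Y)$, and let $W_T$ be its answer to query $T$. Then
$$\mathbb E[W_T\mid X,Y]=\langle a(X),Tb(Y)\rangle+\beta_T(X,Y),\qquad|\beta_T|\le n^{-2}.$$
The functions $X_iY_j$ are orthonormal. Multiplying by $XY^\top$ and applying Bessel's inequality gives
$$\mathbb E[W_TXY^\top]=\Lambda T\Lambda'+E_T,\qquad\|E_T\|_F\le n^{-2}.\tag{5}$$

Let $x$ be the conditional mean of $X$ given the seed and the first message. Define $y$ likewise from the second message. Given the seed and both messages, $X$ and $Y$ are still independent and $W_T$ is fixed. Therefore
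$$\mathbb E[W_TXY^\top]=\mathbb E[W_T\,xy^\top].\tag{6}$$

Take $u=\sqrt\sigma\,\Lambda^{-1}x$, $v=\sqrt\sigma\,\Lambda'^{-1}y$ and $w_T=W_T/\sigma$. The vectors $u,v$ do not depend on $T$, because the messages do not. By (4)–(6), this is a $\delta$-representation. Lemma 5 gives $\mathbb E\|x\|^2\le2s$ and $\mathbb E\|y\|^2\le2s$, so (3) follows from (4).

*Step 2: all covariances at once.* Let $\mathcal C$ be the set of pairs $(\mathbb E[uu^\top],\mathbb E[vv^\top])$ arising from $\delta$-representations. It is convex, since representations can be mixed. We claim that it meets the open convex set
$$\mathcal O=\{(P,Q):P\prec2KI,\ Q\prec2KI\}.$$
If not, there are symmetric matrices $\Sigma,\Sigma'$, not both zero, that separate the two sets. The functional $\operatorname{tr}(\Sigma P)+\operatorname{tr}(\Sigma'Q)$ is then bounded above on $\mathcal O$, which forces $\Sigma,\Sigma'\succeq0$. It follows that
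$$\operatorname{tr}(\Sigma P)+\operatorname{tr}(\Sigma'Q)\ge2K(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')\qquad\text{for all }(P,Q)\in\mathcal C .$$
Apply Step 1 to $\Sigma$ and $\Sigma'$ normalized to trace 1, using $I/n$ in place of a zero matrix. This gives a point of $\mathcal C$ at which the left side is at most $K(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma')$, a contradiction.

Lemma 6 now gives a factorization of cost at most $6K+n\delta+1=492\sigma s+42$. $\square$

*Proof of Corollary 4.* Theorem 3 gives both lower bounds. For the upper bounds, take a factorization of cost at most $\theta+1$, scaled so that $\|A\|=\|B\|$. A uniformly random pair of corresponding rows, multiplied by $\sqrt N$, gives a $0$-representation with $K=\theta+1$. By Lemma 6 we may assume $N\le n^{O(1)}$, at cost $O(1+\theta)$.

Also $\theta\le n$, by the factorization with one row pair $(e_i,e_j)$ for each matrix entry. So Theorem 2 applies with $d=1$. $\square$

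## 4 Groups of Transformations

In this section and the next, $G$ is a compact group of $n\times n$ orthogonal matrices. The space $\mathbb R^n$ is an orthogonal sum of irreducible invariant subspaces, and $d$ is the largest of their dimensions. We call $G$ *irreducible* if $d=n$.

On an irreducible subspace, a symmetric matrix that commutes with $G$ is a multiple of the identity, since its eigenspaces are invariant. Thus, if the subspace has dimension $d$ and $g$ is drawn from Haar measure,
$$\mathbb E_g[g\Gamma g^\top]=\frac{\operatorname{tr}\Gamma}d\,I\qquad\text{for every symmetric }\Gamma.\tag{7}$$

**Theorem 7.** *For every such $G$, we have $\sqrt d/16\le\kappa(G)\le\tilde O(\sqrt d)$. Moreover, for $d^{-1/2}\le\epsilon\le1$:*

1. *Every nearly unbiased sketch with mean squared error at most $\epsilon^2$ uses at least $\sqrt d/(16\epsilon)$ bits, whatever its range.*
2. *If $G$ is irreducible, there is an unbiased sketch with variance at most $\epsilon^2$ and $O(\sqrt d/\epsilon)$ bits.*

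In this model, every irreducible group is therefore as hard as the full orthogonal group. This includes groups with only $O(d^2)$ elements. The lower bounds come from the next lemma, which does not need a group.

**Lemma 8.** *Let $V$ be a subspace, and let $\mu$ be a distribution on matrices of $\mathcal T$ that map $V$ isometrically onto itself. Define*
$$\Delta(s)=\max\ \mathbb E_{T\sim\mu}\operatorname{tr}(\Gamma T\Gamma'T^\top),$$
*where the maximum is over operators $0\preceq\Gamma,\Gamma'\preceq I$ on $V$ with trace at most $2s$. Suppose a nearly unbiased $s$-bit sketch has $\mathbb EW^2\le\nu$ for each $T$ in the support of $\mu$, when $a,b$ are independent uniform unit vectors in $V$. Then $\nu\,\Delta(s)\ge1/16$.*

*Proof.* Let $k=\dim V$. Let $X,Y$ be independent standard Gaussians in $V$, and use the inputs $X/\|X\|$ and $Y/\|Y\|$. We have $\mathbb E[XX^\top/\|X\|]=(\mathbb E\|X\|/k)I$. As in (5) and (6),
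$$\mathbb E[W_T\,xy^\top]=(\mathbb E\|X\|/k)^2\,T+E_T,\qquad\|E_T\|_F\le n^{-2}.$$
Take the Frobenius inner product with $T$, restricted to $V$. Since $\mathbb E\|X\|\ge\sqrt{2k/\pi}$,
$$\mathbb E[W_T\langle x,Ty\rangle]\ge2/\pi-\sqrt k/n^2\ge1/4 .$$
By Cauchy–Schwarz, $\nu\,\mathbb E\langle x,Ty\rangle^2\ge1/16$.

For a fixed seed, $x$ and $y$ are independent. So the conditional expectation of $\langle x,Ty\rangle^2$ is $\operatorname{tr}(\Gamma T\Gamma'T^\top)$, where $\Gamma,\Gamma'$ are as in Lemma 5 and do not depend on $T$. Averaging over $T$ and the seed finishes the proof. $\square$

*Proof of Theorem 7.* The irreducible decomposition is a $d$-block factorization of cost 1. Theorem 2 gives $\kappa(G)=\tilde O(\sqrt d)$.

For the lower bounds, apply Lemma 8 to an irreducible subspace of dimension $d$, with Haar measure. By (7), $\Delta(s)\le4s^2/d$. Range 2 gives $\nu\le4$, and hence $s\ge\sqrt d/16$. Mean squared error $\epsilon^2$ gives $\nu\le2\epsilon^2+2/d\le4\epsilon^2$, which proves part 1.

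For part 2 we use signs of Gaussian projections, as in [11]. Let $\gamma_1,\dots,\gamma_m$ be standard Gaussian vectors from the seed. Send the bits $\eta_j=\zeta_j\operatorname{sign}\langle\gamma_j,a\rangle$, where the $\zeta_j$ are independent signs with mean $\|a\|$. The vector
$$\tilde a=\frac{\sqrt{\pi/2}}m\sum_j\eta_j\gamma_j$$
has mean $a$ and covariance at most $\frac\pi{2m}I$. Construct $\tilde b$ with independent randomness. Then $\langle\tilde a,g\tilde b\rangle$ is unbiased, with variance at most $\pi/m+d\pi^2/(4m^2)$. This is at most $\epsilon^2$ for $m=\lceil8\sqrt d/\epsilon\rceil$. $\square$

## 5 Sketches with Arbitrary Bias

A sketch that only promises error $\epsilon$ may ignore small inner products altogether. The preceding arguments then say nothing, because independent inputs almost always have a small inner product. We need to follow the sketch on correlated inputs.

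**Theorem 9.** *There are absolute constants $c>0$ and $C\ge2$ with the following property. Let $C/\sqrt d\le\epsilon\le1/8$. Suppose that for every $a,b$ and $g\in G$, an $s$-bit sketch estimates $|\langle a,gb\rangle|$ to error $\epsilon$ with probability at least $2/3$. Then*
$$s\ge c\min\big(\sqrt d/\epsilon,\ \epsilon^{-4}\big).$$
*The same bound holds for sketches that estimate $\langle a,gb\rangle$.*

**Corollary 10.** *Consider sketches with success probability $2/3$ and no restriction on bias or range.*

1. *For every irreducible $G$ and $C/\sqrt d\le\epsilon\le\min(1/8,d^{-1/6})$, the optimal size is $\Theta(\sqrt d/\epsilon)$ bits.*
2. *Let $\alpha(G)$ be the least number such that $\alpha(G)/\epsilon^2$ bits suffice for every $\epsilon\in[1/n,1]$. Then $\Omega(d^{1/3})\le\alpha(G)\le\tilde O(\sqrt d)$.*

Part 1 follows from Theorems 7 and 9 and Chebyshev's inequality. Part 2 follows from Theorem 2 and from Theorem 9 at $\epsilon=d^{-1/6}$. For bounded $d$, its lower bound is trivial.

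**Theoretical Analysis.** Restrict to an irreducible subspace, identified with $\mathbb R^d$, and let $Z$ be a standard Gaussian in it. For a matrix-valued function $F$, write $|||F|||^2=\mathbb E\|F(Z)\|_F^2$. Let
$$(U_rF)(z)=\mathbb E\,F\big(rz+\sqrt{1-r^2}\,Z\big)$$
be the noise operator. It multiplies the Hermite component of degree $k$ by $r^k$.

Call $F$ *equivariant* if $F(gz)=gF(z)g^\top$ for all $g\in G$. The average
$$\bar F(z)=\mathbb E_g\big[gF(g^\top z)g^\top\big]$$
is the orthogonal projection onto equivariant functions. It commutes with $U_r$ and with the projection onto each Hermite degree.

**Lemma 11.** *Let $H$ be equivariant, with $0\preceq H(z)\preceq I$ and $\operatorname{tr}H(z)\le S$ for all $z$. Then for $0\le r\le1$,*
$$|||U_rH|||\le S/\sqrt d+r^2\sqrt S .$$

*Proof.* Let $H_0$ and $H_1$ be the components of degree 0 and 1. The matrix $H_0$ commutes with $G$, so $|||H_0|||^2\le S^2/d$.

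Write $H_1(z)=\sum_kz_kC_k$ with symmetric $C_k$, and put $q=|||H_1|||^2$. The matrix $\sum_kC_k^2=\mathbb E[H_1(Z)^2]$ commutes with $G$ and has trace $q$. It therefore equals $(q/d)I$. The Gaussian fourth moment formula gives
$$\mathbb E\operatorname{tr}H_1^4=\sum_{k,l}\big(2\operatorname{tr}(C_k^2C_l^2)+\operatorname{tr}(C_kC_lC_kC_l)\big)\le3\operatorname{tr}\Big[\Big(\sum_kC_k^2\Big)^2\Big]=\frac{3q^2}d .$$
Here we used $\operatorname{tr}(C_kC_lC_kC_l)\le\|C_kC_l\|_F^2$. By Hölder's inequality and $H^{4/3}\preceq H$,
$$q=\mathbb E\operatorname{tr}(HH_1)\le\big(\mathbb E\operatorname{tr}H^{4/3}\big)^{3/4}\big(\mathbb E\operatorname{tr}H_1^4\big)^{1/4}\le S^{3/4}(3q^2/d)^{1/4}.$$
Thus $q\le\sqrt3\,S^{3/2}/\sqrt d$.

The remaining components have total squared norm at most $\mathbb E\operatorname{tr}H^2\le S$. Hence
$$|||U_rH|||^2\le\frac{S^2}d+\sqrt3\,r^2\frac{S^{3/2}}{\sqrt d}+r^4S\le\Big(\frac S{\sqrt d}+r^2\sqrt S\Big)^2.\qquad\square$$

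*Proof of Theorem 9.* For $0\le t\le1/2$, let
$$X=\sqrt t\,Z+\sqrt{1-t}\,\xi,\qquad Y=\sqrt t\,Z+\sqrt{1-t}\,\xi',$$
where $Z,\xi,\xi'$ are independent standard Gaussians. Use the inputs $a=X/\|X\|$ and $b=g^\top Y/\|Y\|$, with query $g$. For a fixed seed, let $P_t^g$ be the joint law of the two messages. Put $S=2s$. We will show that for $\rho\le1/2$,
$$\mathbb E_g\,\mathrm{TV}(P_\rho^g,P_0^g)\le\rho S/\sqrt d+\rho^2\sqrt S.\tag{8}$$

This implies the theorem. By Chebyshev's inequality, $\langle a,gb\rangle=t\pm O(1/\sqrt d)$ with probability at least $0.99$. For large $C$, the deviation is at most $\epsilon/2$. Take $\rho=4\epsilon$. Comparing the estimate with $2\epsilon$ then distinguishes $t=\rho$ from $t=0$, with success probability at least $0.66$ in each case. After averaging over the seed, the left side of (8) is therefore at least $0.32$. One of the two terms on the right is at least $0.16$, as required.

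*Step 1: the derivative in $t$.* Condition on $Z=z$ and apply Lemma 5 to the first message, viewed as a function of $\xi$. Call the resulting matrix $\Gamma_t(z)$. Define $\Gamma'_t(z)$ in the same way for the second message when $g=I$. For general $g$, the matrix of the second message is $g\Gamma'_t(g^\top z)g^\top$.

For bounded functions $f,f'$ with Hermite components $f_k,f'_k$, we have $\mathbb E[f(X)f'(Y)]=\sum_kt^k\langle f_k,f'_k\rangle$. The derivative in $t$ is $t^{-1}\mathbb E\langle\nabla U_{\sqrt t}f,\nabla U_{\sqrt t}f'\rangle$. Gaussian integration by parts turns this into
$$\frac{d}{dt}\,\mathbb E[f(X)f'(Y)]=\frac1{1-t}\,\mathbb E\big\langle\,\mathbb E[f(X)\xi\mid Z],\ \mathbb E[f'(Y)\xi'\mid Z]\,\big\rangle .$$
Apply this identity to the indicators of each pair of messages, and sum the absolute values. Given $Z$, the messages are independent, so Cauchy–Schwarz yields
$$\Big\|\frac{d}{dt}P_t^g\Big\|_1\le\frac1{1-t}\,\mathbb E\sqrt{\operatorname{tr}\big(\Gamma_t(Z)\,g\Gamma'_t(g^\top Z)g^\top\big)}.\tag{9}$$

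*Step 2: smoothing.* Let $r=\sqrt{2t}$. We claim that
$$\Gamma_t(z)\preceq2(1-t)\,(U_r\Gamma_{1/2})(z).\tag{10}$$
Given $Z=z$, write $X=(Z'+\xi_2)/\sqrt2$, where $Z'=rz+\sqrt{1-r^2}\,\xi_1$ and $\xi_1,\xi_2$ are independent standard Gaussians. Then $\mathbb E[\xi_2\mid\xi]=\xi/\sqrt{2(1-t)}$. The message $M$ is a function of $\xi$, so
$$\mathbb E[\xi\mid M]=\sqrt{2(1-t)}\;\mathbb E[\xi_2\mid M].$$
Conditioning on $Z'$ as well can only increase the second moment matrix of the last conditional mean. After that conditioning, the matrix is $\mathbb E\,\Gamma_{1/2}(Z')$. This proves (10), and the same argument applies to $\Gamma'_t$.

*Step 3: averaging over the group.* Let $H=\overline{\Gamma_{1/2}}$ and $H'=\overline{\Gamma'_{1/2}}$. By Lemma 5, both satisfy the hypotheses of Lemma 11. Substitute (10) into (9), and move the expectations over $Z$ and $g$ inside the square root. Since averaging over $G$ is an orthogonal projection that commutes with $U_r$,
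$$\mathbb E_g\Big\|\frac{d}{dt}P_t^g\Big\|_1\le2\sqrt{\mathbb E\operatorname{tr}\big(U_rH\cdot U_rH'\big)}\le2\big(S/\sqrt d+2t\sqrt S\big).$$
The last step uses Cauchy–Schwarz and Lemma 11. Integrating from 0 to $\rho$ and dividing by 2 proves (8). $\square$

**Tightness for Magnitudes.** The term $\epsilon^{-4}$ cannot be removed from the first statement of Theorem 9. Index the coordinates by $\mathbb F_2^k$, so that $n=2^k$, and define $P_{u,v}e_x=(-1)^{v\cdot x}e_{x+u}$. The matrices $\pm P_{u,v}$ form the real Pauli group. The $n^2$ matrices $P_{u,v}/\sqrt n$ are an orthonormal basis of $\mathbb R^{n\times n}$, so this group is irreducible.

Let $P$ and $Q$ range over the matrices $P_{u,v}$. We have $PQP^\top=\chi(P,Q)Q$ for a sign $\chi(P,Q)$. Writing $\hat a_Q=\langle a,Qa\rangle/\sqrt n$, we obtain
$$\langle a,Pb\rangle^2=\operatorname{tr}(aa^\top Pbb^\top P^\top)=\sum_Q\chi(P,Q)\,\hat a_Q\hat b_Q .$$
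This is a diagonal query on vectors of norm at most 1. Theorem 2 estimates it to error $\epsilon^2$ with $\tilde O(\epsilon^{-4})$ bits, which gives the magnitude to error $\epsilon$. The same commutation of two copies underlies the $\epsilon^{-4}$ method for Pauli observables in quantum learning [20].

Together with Theorem 7, this shows that the magnitude problem for the Pauli group has complexity $\tilde\Theta(\min(\sqrt d/\epsilon,\epsilon^{-4}))$ throughout the range of Theorem 9.

## 6 Lags, Windows and Key Mappings

**Groups.** Theorem 7 settles several natural cases.

- Cyclic lags have $d\le2$, by the real Fourier basis. So $\kappa=\tilde O(1)$.
- Sign changes and lags together form an irreducible group. Indeed, sign changes force an invariant subspace to be spanned by coordinate vectors, and lags permute the coordinates transitively. Arbitrary weights in $[-1,1]$ combined with a lag therefore need $\Omega(\sqrt n)$ bits. Theorem 2 with a single block matches this.
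- Signals on the sphere with spherical harmonics of degree at most $\ell$ have $n=(\ell+1)^2$. Under rotations $d=2\ell+1$, so $\kappa=\tilde\Theta(n^{1/4})$.

**Composing Families.** Suppose $\mathcal T$ has a $d$-block factorization of cost $\lambda$, and let $M_1,\dots,M_k$ satisfy $\|\sum_jM_j^\top M_j\|\le K$. Then the matrices
$$T\sum_jc_jM_j,\qquad T\in\mathcal T,\quad\|c\|_1\le q,\tag{11}$$
have a $d$-block factorization of cost at most $\lambda q\sqrt K$.

To see this, take $k$ columns of a Hadamard matrix with $R\le2k$ rows. For each row $\xi$, make a copy of the factorization with maps $A/\sqrt R$ and $qB\sum_j\xi_jM_j/\sqrt R$. Multiply its blocks by $\langle c,\xi\rangle/q\in[-1,1]$. Orthogonality of the columns gives both the identity and the cost.

**Windows and Lags.** Let the $M_j$ be the coordinate projections onto dyadic intervals. Then $K=O(\log n)$, and every interval is a disjoint union of $q=O(\log n)$ dyadic intervals. Take $\mathcal T$ to be the cyclic lags in (11). Theorem 2 then estimates the inner product over any time window, at any lag, with $\tilde O(\epsilon^{-2})$ bits. Thus a family can be easy even though its members do not commute.

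**Both Ends of Corollary 4.** For a group, apply Lemma 8 to the sketch of polylogarithmic size and range $\tilde O(\theta)$ from the proof of Corollary 4. This gives $\sqrt d\le\tilde O(\theta)$. Since also $\theta=O(\kappa)=\tilde O(\sqrt d)$, groups satisfy $\kappa=\tilde\Theta(\theta)$. Key mappings give the other extreme.

**Proposition 13.** *For $k\ge3$ and $n=3k^6$, there are permutation matrices $P_1,\dots,P_k$ such that the family*
$$\mathcal T=\{DP_l:\ D\text{ a diagonal sign matrix},\ l\le k\}$$
*has $\theta\le\sqrt k$ and $\kappa=\Omega(k)$.*

*Proof.* The bound on $\theta$ follows from (11), for any permutations.

Write $(P_lb)_x=b_{\pi_l(x)}$, and choose the $\pi_l$ independently and uniformly. For sets $I,J$ of size $j\le k$, count the pairs $(x,l)$ with $x\in I$ and $\pi_l(x)\in J$. The probability that some $I,J$ of size $j$ have at least $3j$ such pairs is at most
$$n^{2j}\binom{jk}{3j}(j/n)^{3j}\le(k^6/n)^j=3^{-j}.$$
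These probabilities sum to less than 1. Fix permutations for which every such count is below $3j$.

Suppose $2s\le k$, since otherwise we are done. Averaging over $D$ removes the off-diagonal entries of $\Gamma$. So for uniform $T\in\mathcal T$,
$$\mathbb E_T\operatorname{tr}(\Gamma T\Gamma'T^\top)=\frac1k\sum_{x,l}\Gamma_{xx}\,\Gamma'_{\pi_l(x)\pi_l(x)} .$$
Each diagonal lies in $[0,1]^n$ and has sum at most $2s$. The expression is bilinear with nonnegative coefficients, so it is maximized at indicators of sets of size $2s$. Thus $\Delta(s)\le6s/k$. Lemma 8 with $\nu=4$ gives $s\ge k/384$. $\square$

## 7 Additional Related Work

The use of coordinated samples to evaluate predicates at query time is well established [12, 27]. Crouch and McGregor [13] sampled Fourier coefficients to study periodicity. They and later authors [3, 17] sketch Hamming distances under cyclic shifts. Those works seek exact values or relative error, which is a different guarantee from ours. Invariant sketches and embeddings of orbit spaces [10, 26] describe whole orbits, without answering queries about a specified transformation.

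The parameter $\theta$ is a two-sided form of the constants for dilating matrices to commuting operators [15, 19]. Such constants also govern the joint measurability of quantum observables [9]. What we add is their equivalence with sketch size. Theorem 3 is similar in spirit to the equivalences between turnstile algorithms and linear sketches [22], and between sketches and embeddings of norms [5]. Inner products in other norms, with no query-time matrix, are studied in [2].

Square-root lower bounds are familiar from simultaneous communication without shared randomness [23]. The rate $\sqrt d/\epsilon$ also appears in distributed estimation of quantum inner products [6]. In our setting randomness is shared, and the unknown group element limits its use. Fisher information under communication constraints, and Gaussian correlation as a hard instance, appear in [7, 18]. The derivative formula in Section 5 is a classical Gaussian covariance identity [21].

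## 8 Conclusion

Among nearly unbiased sketches with bounded estimates, coordinated sampling after a linear map is within a quadratic factor of optimal for every family of query-time transformations. For groups, its block version is optimal up to logarithmic factors, and the cost is the square root of the largest irreducible dimension.

Two limitations remain. First, Theorem 3 is an existence result, and we give no efficient way to find the factorization. Second, for constant error and unrestricted bias, Theorem 9 gives only a constant lower bound. The Pauli group is a natural test case: magnitudes need only polylogarithmically many bits, and we do not know whether signs need polynomially many.

## A Finite Factorizations

*Proof of Lemma 6.* Let $R=\|u\|^2+\|v\|^2$, so that $\mathbb ER\le2Kn$. If $\mathbb ER>0$, reweight the probability measure by $R/\mathbb ER$, and multiply both $u$ and $v$ by $\sqrt{\mathbb ER/R}$. This preserves $\mathbb E[uu^\top]$, $\mathbb E[vv^\top]$ and every $\mathbb E[w_Tuv^\top]$. So we may assume that all entries of $uu^\top$, $vv^\top$ and $w_Tuv^\top$ are bounded by $2Kn$.

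Choose $\mathcal N\subseteq\mathcal T$ such that every $T\in\mathcal T$ is within $1/n$, entry by entry, of a member of $\mathcal N$. Taking one member from each occupied cell of a grid gives $|\mathcal N|\le(2n+1)^{n^2}$.

Draw $N_0=O(n^6\log n)$ independent copies of $(u,v,(w_T)_{T\in\mathcal N})$. Apply Hoeffding's inequality [16] and a union bound over $n^2(|\mathcal N|+2)$ entries. There is then an outcome in which every empirical mean of the matrices above is within $K/n$ of its expectation in each entry.

Let the rows of $A_0$ and $B_0$ be the sampled vectors $u$ and $v$, divided by $\sqrt{N_0}$. Then $\|A_0\|^2,\|B_0\|^2\le2K$. For $T\in\mathcal T$, let $D$ hold the sampled weights of its neighbor in $\mathcal N$. Every entry of the residual $T-A_0^\top DB_0$ has magnitude at most
$$\eta=K/n+\delta+1/n .$$

For each pair $(i,j)$, append the row $\sqrt\eta\,e_i^\top$ to $A_0$ and the row $\sqrt\eta\,e_j^\top$ to $B_0$. Give this row the diagonal weight $(T-A_0^\top DB_0)_{ij}/\eta\in[-1,1]$. The factorization is now exact. It has $N_0+n^2$ rows, and its cost is at most $2K+n\eta=3K+n\delta+1$. $\square$
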